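# On the large eigenvalues of a random matrix with critical Ising entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the matrix obtained by symmetrizing an $N\times N$ window of the critical Ising model on $\mathbb Z^2$. Its correlations decay with exponent $1/4$, and in Wigner's normalization its operator norm is of order $N^{3/8}$. We show that the local eigenvalue statistics at every energy $1\ll E\ll N^{3/8}$ converge to the GOE sine process. The largest eigenvalues converge, after rescaling, to those of a compact operator whose kernel is the symmetrized Ising magnetization field. The eigenvalues of this operator also have GOE statistics as they approach zero.

**AMS Subject Classification (2020):** 60B20, 82B20, 82B27.

## 1 Introduction

Let $H=W/\sqrt N$ be a symmetric random matrix whose centered entries are correlated like an inverse power $s$ of their distance. For $s>2$ and a matching decay of the higher cumulants, Reker [24] showed that $\|H\|\le N^\varepsilon$ with very high probability. Universality of the local eigenvalue statistics is known for $s>12$ [3, 18], and for $s>2$ if the entries are Gaussian [1] or have a restricted range of dependence [17]. It is remarked in [24] that slower decay leads to norms growing with $N$. The spectrum then extends over many scales, and one may ask on which of them it still follows random matrix statistics.

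The basic example is the critical planar Ising model, where $s=1/4$. Its singular values were studied in [19] and its eigenvalues in [22, 25]. From simulations on the torus, Saberi, Saber and Moessner [25] predicted a norm of order $N^{3/8}$ and a density tail $|E|^{-11/3}$. Treating the large eigenvalues as independent, they also proposed a Fréchet law for the largest one.

In this paper, we determine the local statistics of the large eigenvalues for the model in the plane. The two exponents are correct, but the eigenvalues are not independent: they repel as in the GOE at all energies $1\ll E\ll N^{3/8}$. Since $E/N^{3/8}$ may tend to zero arbitrarily slowly, the result passes to the scaling limit.

The randomness of individual spins cannot account for this, as the level spacing exceeds one for $E\gg N^{3/11}$. Instead, we prove an approximate Gaussian integration by parts formula for blocks of spins of any size. It lets us add a small GOE matrix at the relevant length scale without changing the local statistics.

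Several tools are borrowed. The comparison along a flow goes back to [11], its alternation with a Gaussian step follows the zigzag strategy (see [17]), and passing to a Schur complement is close to the mean-field reduction of [10]. The last step uses the analysis of Dyson Brownian motion in [20].

We state the results in Section 1.2. Section 2 contains norm estimates, Section 3 determines the density of states, and Sections 4 and 5 give the local statistics.

### 1.1 Notation and Assumptions on the Model

Let $\sigma$ be the critical nearest-neighbor Ising model on $\mathbb Z^2$ and set
$$S=(\sigma_{(i,j)})_{i,j=1}^N,\qquad H=\frac{S+S^T}{\sqrt{2N}}.$$
We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for Schatten norms. Further, $\mathcal N_A(I)$ is the number of eigenvalues of $A$ in $I$, and $B_r(x)$ is the square of radius $r$ around $x$. The process $\mathrm{Sine}_1$ is the bulk limit of the GOE with intensity one. The symbol $\Rightarrow$ denotes convergence in law, for point processes in the vague topology.

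Besides the Markov property, the FKG inequality and monotonicity in the boundary condition, we use the following facts.

**(I1)** On a finite graph with any external field $g$, we have $\langle\sigma_x\rangle^+_g-\langle\sigma_x\rangle^-_g\le2\langle\sigma_x\rangle^+_0$ [15].

**(I2)** We have $\langle\sigma_0\rangle^+_{B_r}\le C(1+r)^{-1/8}$. In $[1,r]\times[-r,r]$, with free left side and plus spins on the other sides, $\langle\sigma_{(d,0)}\rangle\le Cd^{-1/8}(d/r)^{1/2}$ for $d\le r/2$. These follow from the one-arm and crossing estimates for the FK representation in [16].

**(I3)** The covariance $\mathcal C(x)=\mathbb E\sigma_0\sigma_x$ satisfies $\mathcal C(x)\sim c_0|x|^{-1/4}$ (see [14]) and $\mathcal C(0,|i|+|j|)\le\mathcal C(i,j)\le\mathcal C(0,j)$ [21].

**(I4)** The spectral density $\widehat{\mathcal C}(p,q)$ on $[-\pi,\pi]^2$ is nonincreasing in $|p|$ and in $|q|$. This is [2, Sect. 5.3] for $\beta<\beta_c$. It persists as $\beta\uparrow\beta_c$, and no mass collects on the axes since $\mathcal C(i,0)\to0$.

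**(I5)** The field $\sigma$ is a factor of an i.i.d. field [7]. The distributions $N^{-15/8}\sum_x\sigma_x\delta_{x/N}$ converge in law to the *magnetization field* $\Phi$ [13].

To *split* an edge $xy$ means to introduce a spin $\tau$ through $\exp(\beta_c\sigma_x\sigma_y)=c\sum_{\tau=\pm1}\exp(\gamma\tau(\sigma_x+\sigma_y))$, where $\cosh2\gamma=\exp(2\beta_c)$. Given $\tau$, the edge is replaced by the field $\gamma\tau$ at both endpoints.

### 1.2 Statement of the Main Results

Let $K(p,q)=c_1(p^2+q^2)^{-7/8}$ be the Fourier transform of $c_0|x|^{-1/4}$, and write $(Ku)(p)=\int K(p,q)u(q)\frac{dq}{2\pi}$. We show in Section 3 that $u=1/(1+Ku)$ has a unique solution with values in $[0,1]$, and that
$$c_*=\frac{\sqrt3}{2\pi}\iint K(p,q)\big(1-u(p)u(q)\big)\frac{dp\,dq}{(2\pi)^2}\in(0,\infty).$$

**Theorem 1.** *If $E=E_N\to\infty$ and $N^{-3/8}E\to0$, then*
$$\sum_i\delta_{c_*NE^{-11/3}(\lambda_i(H)-E)}\Rightarrow\mathrm{Sine}_1 .$$

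**Theorem 2.** *There is a random compact operator $T$ on $L^2[0,1]$ with $\langle f,Tg\rangle=\Phi(f\otimes g)$ for $f,g\in C_c^\infty(0,1)$. Let $\mathbf H=(T+T^*)/\sqrt2$.*

*(a) We have $N^{-3/8}\|H\|\Rightarrow\|\mathbf H\|$, and the eigenvalues of $N^{-3/8}H$ converge in law to those of $\mathbf H$ as point processes on $\mathbb R\setminus\{0\}$. Moreover, $\mathbb E\exp(c\|\mathbf H\|)<\infty$ for some $c>0$.*

*(b) As $x\downarrow0$, we have $\sum_i\delta_{c_*x^{-11/3}(\lambda_i(\mathbf H)-x)}\Rightarrow\mathrm{Sine}_1$.*

**Remark.** By (a), the limit law of the largest eigenvalue is not Fréchet. Negative energies are covered by spin-flip symmetry. We make no claim for bounded $E$ or for the torus.

### 1.3 Setup for the Proof

Let $\ell\le N$ be a power of two and set
$$n=\lfloor N/\ell\rfloor,\qquad h=\frac{S+S^T}{\sqrt{2n}\,\ell^{7/8}}.$$
The large parameter is $n$, and all estimates are uniform in $\ell$. An event holds *with very high probability* (w.v.h.p.) if its complement has probability $O(n^{-D})$ for every $D$. We write $X\prec Y$ if $|X|\le n^\varepsilon Y$ w.v.h.p. for every $\varepsilon>0$.

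Let $I_a=\{(a-1)\ell+1,\dots,a\ell\}$ and let $\Pi_a$ be the corresponding coordinate projection. The squares $Q=I_a\times I_b$ are the *$\ell$-cells*, and $A_Q=\Pi_aA\Pi_b$. Let $P=P_\ell$ project onto the span of $\mathbf v_a=\ell^{-1/2}\mathbf 1_{I_a}$, $a\le n$, which we identify with $\mathbb R^n$.

For Theorem 1, put $j=NE^{-8/3}$. Choose $\ell$ maximal with $E\ell^{-3/8}\ge(\log j)^9$, and $\ell=1$ if this is impossible. The rescaled energy and density are
$$e=E\sqrt{N/n}\,\ell^{-7/8},\qquad\varrho=c_*e^{-11/3}.$$
Then $\log n\sim\log j\to\infty$ and $1\ll e\le(\log n)^{10}$. Either $P^\perp=0$ or $e\ge c(\log n)^9$. Hence Lemma 5(c) below, with $q=\lceil\log^2n\rceil$, shows that
$$\Omega=\{\|P^\perp h\|\le\sqrt e\}$$
holds w.v.h.p. On $\Omega$, let $G^\perp=(P^\perp hP^\perp-e)^{-1}$ on the range of $P^\perp$ and set
$$J=P-G^\perp hP,\qquad\mathcal H=P(h-e)P-PhG^\perp hP .$$
For large $n$ we have $\|G^\perp\|\le1$ and $\|J\|\le2$.

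**Lemma 3.** *Let $X=\left(\begin{smallmatrix}A&B\\B^T&D\end{smallmatrix}\right)$ be symmetric with $\|D^{-1}\|\le1/d$ and $\|B\|\le\varepsilon d$, and let $Y=A-BD^{-1}B^T$. For $0<x\le d/2$,*
$$\mathcal N_Y([0,x])\le\mathcal N_X([0,x])\le\mathcal N_Y([0,(1+2\varepsilon^2)x]),$$
*and likewise to the left of zero.*

*Proof.* The Schur complement of $X-x$ is $Y-x-xBD^{-1}(D-x)^{-1}B^T$, which lies between $Y-(1+2\varepsilon^2)x$ and $Y-x$. Now use that inertia is additive and that $D-x$ and $D$ have the same inertia. ∎

Applying this to $h-e$ reduces Theorem 1 to
$$\sum_i\delta_{n\varrho\lambda_i(\mathcal H)}\Rightarrow\mathrm{Sine}_1.\tag{1}$$

## 2 Norm Estimates and Proof of Theorem 2

Let $\mathbb G_\ell$ be the grid of sites having a coordinate divisible by $\ell$. Set $Y^\ell=\mathbb E[S\mid\sigma|_{\mathbb G_\ell}]$ and $D^\ell=Y^{\ell/2}-Y^\ell$, so that $Y^1=S$. By (I2), for every site $x$ and every $\ell$-cell $Q$,
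$$|Y^\ell_x|\le C(1+\operatorname{dist}(x,\mathbb G_\ell))^{-1/8},\qquad\|Y^\ell_Q\|_2+\|D^\ell_Q\|_2\le C\ell^{7/8}.\tag{2}$$
Given the spins on $\mathbb G_\ell$, the blocks $D^\ell_Q$ are independent and centered. This allows us to use the moment method scale by scale.

**Lemma 4.** *If $X$ consists of $k\times k$ independent centered blocks with $\|X_{ab}\|_2\le R$, then $(\mathbb E\|X\|^{2q})^{1/2q}\le2q\,k^{1/2+1/2q}R$ for $q\in\mathbb N$.*

*Proof.* Expand $\mathbb E\operatorname{Tr}(XX^T)^q$ into closed walks of length $2q$. A contributing walk uses each of its edges at least twice, so it visits at most $q+1$ vertices. There are at most $(2q)^{2q}k^{q+1}$ such walks, and each contributes at most $R^{2q}$. ∎

**Lemma 5.** *For $q\ge3$, the following bounds hold in $L^{2q}$:*

*(a) $\|S-Y^\ell\|\le Cq\,n^{1/2q}\sqrt N\ell^{3/8}$;*

*(b) $\|S_Q\|_4\le C_q\ell^{7/8}$ for every $\ell$-cell $Q$, also conditionally on any spins on $\mathbb G_\ell$;*

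*(c) $\|P^\perp S\|+\|SP^\perp\|\le Cq\,n^{1/2q}(\log2n)^{3/2}\sqrt N\ell^{3/8}$.*

*Proof.* For (a), apply Lemma 4 to $D^{\ell/k}$ with $R=C(\ell/k)^{7/8}$ and sum over dyadic $k$. For (b), restrict $D^{\ell/k}$ to $Q$ and use $\|X\|_4^2\le\|X\|\|X\|_2$. This gives the summable bound $C_q\ell^{7/8}k^{-1/8+1/4q}$.

For (c), let $x,y$ lie on a common lattice line with $|x-y|\le\ell$. We claim that, for $d\ge4\ell$ and any spins outside $B_d(x)$,
$$\big|\mathbb E[\sigma_x-\sigma_y\mid\sigma|_{B_d(x)^c}]\big|\le C\ell^{3/8}d^{-1/2}.\tag{3}$$
Condition on the exterior of a rectangle in $B_d(x)$, of size comparable to $d$, that is symmetric under the reflection exchanging $x$ and $y$. If the mirror passes through sites, condition on their spins. Otherwise split the edges that cross it and condition on the new spins. The two halves are now independent, and they feel the same field along the mirror. Thus monotonicity, (I1) and (I2) give (3).

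Let $\Lambda\ge\ell$ be dyadic. By (2) and (3), an $\ell$-cell $Q$ at distance $d$ from $\mathbb G_\Lambda$ satisfies
$$\|(P^\perp Y^\Lambda)_Q\|_2^2\le C\ell^{7/4}\frac{\ell}{\ell+d}.$$
In the incomplete last row of cells we use (2) alone. Summing, $P^\perp Y^\Lambda$ has squared Hilbert–Schmidt norm at most $C\Lambda\ell^{3/4}\log(2\Lambda/\ell)$ on each $\Lambda$-cell. For $\ell<\Lambda\le N$, Lemma 4 therefore gives
$$\|P^\perp D^\Lambda\|\le Cq\,n^{1/2q}(\log2n)^{1/2}\sqrt N\ell^{3/8}\quad\text{in }L^{2q}.$$
The same bound holds for $P^\perp Y^\Lambda$ with the largest dyadic $\Lambda\le N$. Sum over the $O(\log2n)$ scales, add (a), and use that $S^T$ has the law of $S$. ∎

**Lemma 6.** *Uniformly in $a\le n$, we have $\|\Pi_aJ\|_2\prec1$ and $\sum_b\|\Pi_aG^\perp\Pi_b\|^2\prec1$.*

*Proof.* Lemma 5(b) gives $\|\Pi_ah\Pi_b\|\prec n^{-1/2}$, hence $\|\Pi_ahP\|_2\prec1$. We claim that also
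$$\|\Pi_ahP^\perp h\|_2\prec1.\tag{4}$$
Let $y_k$ and $d_k$ be obtained from $h$ by replacing $S$ with $Y^{\ell/k}$ and $D^{\ell/k}$. Then $h=y_1+\sum_kd_k$. By (2), $\|\Pi_ay_k\|_2+\|\Pi_ad_k\|_2\le Ck^{1/8}$ and $\|y_k\|_2^2\le Cnk^{1/4}$. There are three types of terms.

- The term $\Pi_ay_1P^\perp h$ is controlled by Lemma 5(c).
- By Lemma 5(a), $\|\Pi_ad_kP^\perp(h-y_k)\|_2\le C_q(nk)^{1/2q}k^{-1/4}$ in $L^{2q}$.
- Given the spins on $\mathbb G_{\ell/k}$, the matrix $\Pi_ad_kP^\perp y_k$ is a sum of independent centered terms, one for each cell. Their squared Hilbert–Schmidt norms have bounds that sum to $Cn^{-1}k^{-7/4}k\|y_k\|_2^2\le Ck^{-1/2}$. By the Khintchine inequality, its norm is at most $C_qk^{-1/4}$ in $L^{2q}$.

Summing over $k$ gives (4). With $h'=P^\perp hP^\perp$ we have
$$G^\perp=-e^{-1}P^\perp-e^{-2}h'+e^{-2}h'^2G^\perp .$$
Since $\Pi_a$ commutes with $P$, both claims follow. ∎

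*Proof of Theorem 2, assuming Theorem 1.* Let $T_N$ have the kernel $N^{1/8}\sigma_{(\lceil Nx\rceil,\lceil Ny\rceil)}$. Up to a zero summand, it is unitarily equivalent to $N^{-7/8}S$. Taking $\ell\in(N/2,N]$ in (2) and Lemma 5(a) gives $\|T_N\|\le Cq$ in $L^{2q}$, and hence a uniform exponential moment.

By Lemma 5(c), compressing $T_N$ by $P_\ell$ changes it by $O(n^{-1/6})$ in expected norm. For bounded $n$, the normalized indicators spanning the range of $P_\ell$ lie in a compact subset of $L^2[0,1]$. Thus $(T_N)$ is tight in the space of compact operators, and (I5) identifies the limit. This proves (a).

For (b), let $x_k\downarrow0$. By (a), we can choose $N_k$ so large that $x_kN_k^{3/8}\to\infty$ and that the laws of the rescaled processes of $N_k^{-3/8}H$ and $\mathbf H$ at $x_k$ are within distance $1/k$. Apply Theorem 1 with $E=x_kN_k^{3/8}$. ∎

## 3 The Density of States

By (I5) and [6, 23], the empirical spectral distribution of $H$ converges to a symmetric law $\mu$, which is the same as for the Gaussian field with spectral density $\widehat{\mathcal C}$. For the truncated density $\widehat{\mathcal C}\wedge A$, the limit $\mu_A$ is that of Gaussian matrices with independent entries and variance profile $\widehat{\mathcal C}\wedge A$. By the Hoffman–Wielandt inequality, $\mu_A\to\mu$ weakly together with second moments.

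**Lemma 7.** *Let $E\to\infty$ and $0<y=o(E)$. Then $\mu([E,E+y])$ and $\mu([E-y,E])$ both equal $(1+o(1))c_*E^{-11/3}y$.*

*Proof.* **Step 1: The integrated tail.** Let $L\to\infty$ and $\eta=L^{3/8}$, and let $A\to\infty$ sufficiently fast with $L$. Set
$$K_L(p,q)=L^{-7/4}(\widehat{\mathcal C}\wedge A)(p/L,q/L)\quad\text{on }[-\pi L,\pi L]^2,$$
extended by zero. On the imaginary axis, the Dyson equation for the variance profile reads
$$u_L=\frac1{1+K_Lu_L},\qquad L\int\frac{x^2\,\mu_A(dx)}{x^2+\eta^2}=\int(1-u_L)\frac{dp}{2\pi}.$$
Subtract this from $L\eta^{-2}\int x^2d\mu_A=\int K_L1\frac{dp}{2\pi}$ and use $1-u_L=u_LK_Lu_L$. This gives
$$\eta^{2/3}\int\frac{x^4\,\mu_A(dx)}{x^2+\eta^2}=\int(1-u_L)\,K_L(1+u_L)\frac{dp}{2\pi}.\tag{5}$$

By (I3), $K_L\to K$ and $K_L1\to K1=c|p|^{-3/4}$ as distributions. By (I4), both limits hold pointwise off the axes, $K_L1\le C|p|^{-3/4}$, and $u_L$ is monotone in $|p|$. Scheffé's lemma gives $K_L(p,\cdot)\to K(p,\cdot)$ in $L^1$. Hence $u_L$ has pointwise subsequential limits, and each solves $u=1/(1+Ku)$.

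The map $u\mapsto1/(1+Ku)$ reverses order. Iterating it from $0$ and $1$ gives functions $u_-\le u_+$ that are exchanged by the map and enclose all solutions. Their difference $\phi$ satisfies $\phi=u_-K\phi-\phi Ku_-$. Since $\phi\le\min(1,K1)$ and $\min(1,K1)K1$ is integrable, the symmetry of $K$ gives $\int\phi=0$. So the solution is unique.

By dominated convergence, (5) tends to $2\pi c_*/\sqrt3\in(0,\infty)$, and the same holds with $\mu$ in place of $\mu_A$. Karamata's theorem for Stieltjes transforms [9, Thm. 1.7.4] and $\int_0^\infty x^{1/3}(1+x^2)^{-1}dx=\pi/\sqrt3$ yield
$$\mu([x,\infty))\sim\tfrac38c_*x^{-8/3}.\tag{6}$$

**Step 2: Short intervals.** By (I3), for $i\ge1$ and almost every $q$,
$$\int(1-\cos ip)\,\widehat{\mathcal C}(p,q)\frac{dp}{2\pi}\le\sum_j\big(\mathcal C(0,j)-\mathcal C(i,j)\big)\le2\sum_{j=0}^i\mathcal C(0,j)\le Ci^{3/4}.$$
Fix a large $k$. Averaging over $i\le CL/k$ gives $\int_{|p|>k}K_L(p,q)\,dp\le Ck^{-3/4}$.

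Take a Gaussian matrix with profile $\widehat{\mathcal C}\wedge A$ and dimension tending to infinity, and multiply it by $L^{-3/8}$. Its rows with frequency $|p|>k/L$ have row and column variance sums at most $Ck^{-3/4}$. By [5], they form a matrix of asymptotic norm at most $Ck^{-3/8}$. The block of frequencies $|p|,|q|\le k/L$ contains an independent GOE summand whose variance depends only on $k$.

Consequently, every limit law of the Schur complement at energy $1$ is a free convolution with this semicircle law. Its density is bounded and $1/3$-Hölder with constants depending only on $k$ [8]. Applying Lemma 3 and letting $A\to\infty$, we obtain for large $L$ and all $0<x<1/4$
$$x^{-1}L\,\mu\big(L^{3/8}[1,1+x]\big)=\big(1+O(k^{-3/4})\big)\big(a_{L,k}+O_k(x^{1/3})\big),$$
with $a_{L,k}$ independent of $x$. The same holds for $[1-x,1]$. For fixed small $x$, (6) gives $\limsup_L|a_{L,k}-c_*|\le Ck^{-3/4}$. As $k$ is arbitrary, the lemma follows. ∎

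**Lemma 8.** *There is $c>0$ such that, uniformly in $f\in C_c^\infty(1,\infty)$ with $\|f\|_{W^{6,1}}\le1$, w.v.h.p.*
$$\Big|\frac1n\operatorname{Tr}f(h)-\ell\int f(\ell^{-3/8}x)\mu(dx)\Big|\le n^{-c}.$$

*Proof.* Let $k\in[n^\kappa,n^{3\kappa}]$ be dyadic, with $\kappa>0$ small. Set $\ell_1=\max(1,\ell/k)$, $\Lambda=\ell k^{24}$ and $h_1=P_{\ell_1}hP_{\ell_1}$. Lemma 5 gives $\|h-h_1\|\prec k^{-3/8}$ and $\|h_1\|_2^2\prec nk^{1/4}$. Only eigenvalues of $h_1$ above $1/2$ matter, so replacing $h$ by $h_1$ changes $\operatorname{Tr}f$ by $O_\prec(nk^{-1/8})$.

Delete the incomplete $\Lambda$-cells, which is a perturbation of rank at most $2k^{25}$, and condition on the spins on $\mathbb G_\Lambda$. Changing one row and column of $\Lambda$-cells has the same rank bound. By the bounded difference inequality, $\operatorname{Tr}f(h_1)$ is within $O_\prec(k^{25}\sqrt n)$ of its conditional mean.

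Couple $\sigma\le\sigma^+$, where $\sigma^+$ has plus spins on $\mathbb G_\Lambda$. The entries of $h_1$ are built from the block spins $\xi=\ell_1^{-15/8}\sum_{x\in Q}\sigma_x$ of the $\ell_1$-cells. By (2), the average of $\mathbb E(\xi^+-\xi)$ over these cells is $O(k^{-3})$. Third moments are bounded by Lemma 5(b), so the average of $\mathbb E|\xi^+-\mathbb E\xi^+-\xi|^2$ is $O(k^{-3/2})$. By Hoffman–Wielandt, replacing $\xi$ by $\xi^+-\mathbb E\xi^+$ changes the mean by at most
$$C(nk)^{1/2}(nk^{1/4-3/2})^{1/2}=Cnk^{-1/8}.$$
Deleting the diagonal $\Lambda$-cells costs $O(k^C\sqrt n)$.

The resulting matrix $B$ has i.i.d. centered blocks $B_{ab}$, $a<b$, of size at most $k^{25}$, and $B_{ab}^T$ has the law of $B_{ab}$. Let $s^2=\|\mathbb EB^2\|$ and $R^2=\mathbb E\max\|B_{ab}\|^2$, and let $v^2$ be the norm of the covariance matrix of the entries. By [12, Sect. 2.2] and [4, Sect. 2], the expected normalized trace of $f(B)$ is within
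$$C\big(v+R^{1/10}s^{9/10}+v^2s^2\big)\le k^Cn^{-1/30}$$
of that of the operator-valued semicircular element with the same covariance. The law of this element depends on $N$ only through a dilation by $1+O(k^{24}/n)$.

Thus, for small $\kappa$, we have $n^{-1}\operatorname{Tr}f(h)=\theta_k+O(k^{-1/9})$ w.v.h.p., where $\theta_k$ does not depend on $N$. Using a value of $N$ for which both $k$ and $k^2$ are admissible gives $|\theta_k-\theta_{k^2}|\le Ck^{-1/9}$. Iterate this with $\ell$ and $f$ fixed. The limit is the stated integral by the definition of $\mu$. ∎

We now fix a small $\alpha\le1/100$. Apply Lemmas 7 and 8 to smoothed indicators, and then Lemma 3. We obtain that w.v.h.p.
$$\mathcal N_{\mathcal H}([0,x]),\ \mathcal N_{\mathcal H}([-x,0])=(1+o(1))\,n\varrho x\qquad\text{for }n^{-2\alpha}\le x\le1/2.\tag{7}$$

## 4 Adding a Gaussian Component

### 4.1 Approximate Integration by Parts

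Split all edges that join different $\ell$-cells, and denote the new spins by $\tau$. Given $\tau$, the cells are independent. The next lemma gives each cell a variable that acts like a Gaussian score function in the constant direction.

**Lemma 9.** *For large $M$ and $Q=I_a\times I_b$ with $a,b\le n$, there is a function $Z_Q$ of $\sigma|_Q$ and $\tau$ such that, for all $q$,*
$$\mathbb E[Z_Q\mid\tau]=0,\qquad\big\|\ell^{-7/8}\mathbb E[Z_QS_Q\mid\tau]-\mathbf v_a\mathbf v_b^T\big\|_2\le\frac CM,\qquad\|Z_Q\|_{L^q}\le C_qM^{21}.$$

*Proof.* Assume first that $\ell\le M^{11}$. Let $m_x$ be the conditional mean of $\sigma_x$ given $\tau$ and all other spins, and set
$$Z_Q=\ell^{-1/8}\sum_{x\in Q}\frac{\sigma_x-m_x}{1-m_x^2}.$$
Then $\mathbb E[Z_Q\sigma_y\mid\tau]=\ell^{-1/8}$ for all $y\in Q$, and $|Z_Q|\le C\ell^{15/8}$.

Otherwise, let $r=\lfloor\ell M^{-10}\rfloor$ and $R=\lfloor\ell M^{-2}\rfloor$. Define
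$$\xi_x=\sigma_x-\mathbb E[\sigma_x\mid\sigma|_{B_r(x)^c}],\qquad\gamma(y)=\mathbb E\xi_0\sigma_y .$$
The function $\gamma$ is supported in $B_r$ and is nonnegative by FKG. By (I2), $\gamma(y)\ge\mathcal C(y)-Cr^{-1/4}$ on $B_{r/2}$. Hence $\bar\gamma=\sum_y\gamma(y)\ge cr^{7/4}$.

Let $Q'=\{x:B_{R+1}(x)\subset Q\}$. We claim that, for $x\in Q'$ and $y\in B_r(x)$,
$$\big|\mathbb E[\xi_x\sigma_y\mid\tau]-\gamma(y-x)\big|\le CR^{-1/8}\Big((1+|x-y|)^{-1/8}+\big(1+\operatorname{dist}(y,\partial B_r(x))\big)^{-1/8}\Big).\tag{8}$$
In $\sigma_x\sigma_y$, replace each spin by its conditional mean given the exterior of a square of radius about $|x-y|/3$ around it. In the other term, replace $\sigma_y$ by its conditional mean given the exterior of $B_r(x)$. Each term becomes a product of two increasing functions, and both are bounded by a constant times the bracket in (8).

The conditional and the unconditional measure can each be coupled monotonically to the plus measure in $B_R(x)$. In this coupling each factor increases, and its mean increases by at most $CR^{-1/8}$ by (I2). This proves (8).

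Set $Z_Q=\ell^{-1/8}\bar\gamma^{-1}\sum_{x\in Q'}\xi_x$. Summing (8) gives
$$\ell^{1/8}\mathbb E[Z_Q\sigma_y\mid\tau]=\bar\gamma^{-1}\sum_{x\in Q'}\gamma(y-x)+O\big((r/R)^{1/8}\big).$$
The first term lies in $[0,1]$, and it equals $1$ outside a fraction $O(M^{-2})$ of $Q$. This gives the second claim. Finally, (I2) and Lemma 5(b) give $\|Z_Q\|_{L^q}\le C_q(\ell/r)^{15/8}$. ∎

Fix $\delta=10^{-5}\alpha$ and $M=n^{\alpha/100}=n^{1000\delta}$. Write $\operatorname{sym}X=(X+X^T)/\sqrt{2n}$ and $U_Q=\operatorname{sym}(\mathbf v_a\mathbf v_b^T)$. With independent standard Gaussians $g_Q$ and $\vartheta\in\{0,n^{-10\delta}\}$, define
$$h_s=h+\sum_Q\Big(\sqrt{(1-\vartheta)s}\,g_Q-\frac s2Z_Q\Big)U_Q,\qquad0\le s\le n^{-\alpha/2}.$$
Here $\sum g_QU_Q$ is a standard $n\times n$ GOE matrix. Only $PhP$ moves, so $\Omega$, $G^\perp$ and $J$ do not depend on $s$. Let $\mathcal H_s=\mathcal H_s^\vartheta$ be the corresponding Schur complement.

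For a smooth observable $F$,
$$\frac d{ds}\mathbb EF(h_s)=\frac12\sum_Q\mathbb E\big[(1-\vartheta)\partial_{U_Q}^2F-Z_Q\partial_{U_Q}F\big].$$
Resample the cell $Q$ given $\tau$. This replaces $Z_Q$ by $Z_Q'$ and $h_s$ by $h_s+\Delta_Q$, where
$$\Delta_Q=\ell^{-7/8}\operatorname{sym}(S_Q'-S_Q)-\tfrac s2(Z_Q'-Z_Q)U_Q .$$
We have $\mathbb E[Z_Q\partial_{U_Q}F(h_s)]=\mathbb E[Z_Q'\partial_{U_Q}F(h_s+\Delta_Q)]$, and we expand in $\Delta_Q$. The constant term vanishes. By Lemma 9, the mean of $Z_Q'\Delta_Q$ over the resampling is $(1-\vartheta)U_Q+R_Q$, where, since $sM^{42}\le M^{-1}$,
$$\|R_Q\|_2\prec(\vartheta+M^{-1})n^{-1/2},\qquad\|\Delta_Q\|_4\prec n^{-1/2}.\tag{9}$$
Therefore
$$\Big|\frac d{ds}\mathbb EF(h_s)\Big|\le\sum_Q\mathbb E\Big[|\partial_{R_Q}\partial_{U_Q}F(h_s)|+|Z_Q'|\sup_{0\le y\le1}|\partial_{\Delta_Q}^2\partial_{U_Q}F(h_s+y\Delta_Q)|\Big]+O(n^{-D}).\tag{10}$$

Our observables are defined only on $\Omega$. We restrict expectations to $\Omega$, and we expand only when the resampled matrix also lies in $\Omega$. The condition defining $\Omega$ is convex, and under it the observables and their derivatives are bounded by $n^C$. Hence these restrictions only produce the error $O(n^{-D})$.

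### 4.2 Estimates for the Derivatives

For $w=x+i\eta$, let $\mathcal G=(\mathcal H_s-w)^{-1}$ and
$$G=(h_s-e-wP)^{-1}=G^\perp+J\mathcal GJ^T.$$
With $A_a=J^T\Pi_aJ$, define
$$m=\frac1n\operatorname{Tr}\mathcal G,\qquad\Psi_a=\operatorname{Tr}A_a\operatorname{Im}\mathcal G=\eta\|\Pi_aGP\|_2^2,\qquad\Gamma_a=1+\operatorname{Tr}A_a|\mathcal G|.$$
Set $\Gamma=\max_a\Gamma_a$ and $\bar\Gamma=n^{-1}\sum_a\Gamma_a$. A dyadic decomposition of $|\mathcal G|$ gives
$$\Gamma_a\le1+C\sum_{k\ge0}\Psi_a(x+i2^k\eta),\qquad\bar\Gamma\le1+C\sum_{k\ge0}\operatorname{Im}m(x+i2^k\eta).\tag{11}$$
For fixed $c\le n$, let $\theta_a=\|\Pi_cG\Pi_a\|+\|\Pi_c(\operatorname{Im}G)\Pi_a\|_2\le2\Gamma$. Lemma 6 and the identity $\mathcal G\mathcal G^*=\operatorname{Im}\mathcal G/\eta$ give
$$\sum_a\theta_a^2\prec(1+\Psi_c)/\eta\qquad\text{for }\eta\le1.\tag{12}$$

**Lemma 10.** *Consider derivatives in directions $B+B^T$ with $B=\Pi_aB\Pi_b$ and $\|B\|_4\le1$. Then*
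$$\begin{aligned}|\partial^km|&\le C(n\eta)^{-1}(\Gamma_a\Gamma_b)^{k/2},&&k=1,2,3,\\|\partial^k\Psi_c|&\le C(\theta_a^2\Gamma_b+\theta_b^2\Gamma_a)(\Gamma_a\Gamma_b)^{k/2-1},&&k=2,3,\\|\partial\Psi_c|&\le C\min(\theta_a\theta_b\|B\|_2,\ \Gamma^2).\end{aligned}$$
*Let $\Delta$ be a multiple of such a direction with $\|\Delta\|\Gamma^2=o(1)$. Then the same bounds hold at $h_s+\Delta$, with $\Gamma_a,\Gamma_b$ replaced by $\Gamma$ and $\theta_a,\theta_b$ by $\theta_a+\theta_b$. Moreover, $1+\Psi_c$ changes by a bounded factor.*

*Proof.* Derivatives of $G$ are sums of products $GB_1G\cdots B_kG$, in which each $B_i$ has one end in $I_a$ and one in $I_b$. For all $a,b$,
$$\|\Pi_aG\Pi_b\|\le\sqrt{\Gamma_a\Gamma_b},\qquad\|\Pi_a(\operatorname{Im}G)\Pi_b\|_1\le\sqrt{\Psi_a\Psi_b},\qquad\|\Pi_aGP\|_2^2=\Psi_a/\eta .$$
Since $m=n^{-1}\operatorname{Tr}PGP$, this gives the first bound.

Next, $\Psi_c=\operatorname{Im}\operatorname{Tr}\Pi_cG$ and the $B_i$ are real. So $\partial^k\Psi_c$ is a sum of traces in which one resolvent is replaced by $\operatorname{Im}G$ and the others are $G$ or $G^*$. If $\operatorname{Im}G$ is an inner factor, use its trace norm. If it is an outer factor, use its Hilbert–Schmidt norm together with $\|B_1\|_4\|B_2\|_4$ for $k\ge2$, or with $\|B\|_2$ for $k=1$. Using the trace norm for $k=1$ gives the bound $C\Gamma^2$.

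For the last part, let $G'$ be the resolvent at $h_s+\Delta$. Use $G'=(1-G'\Delta)G$ and $\operatorname{Im}G'=(1-G'\Delta)(\operatorname{Im}G)(1-G'\Delta)^*$. The Neumann series for $G'$ converges on the range of $\Pi_a+\Pi_b$. ∎

## 5 Proof of (1)

### 5.1 The Local Law

Define
$$\mathbb D(\eta_*)=\{x+i\eta:\ |x|\le\eta+n^{-\alpha},\ \eta_*\le\eta\le(\log n)^{-50}\}.$$
We call $\mathcal H_s$ *regular at scale $\eta_*$* if, uniformly on $\mathbb D(\eta_*)$,
$$\operatorname{Im}m=(1+o(1))\pi\varrho\ \text{ w.v.h.p.},\qquad\max_a\Psi_a\prec n^\alpha .$$
By a grid argument, such bounds hold simultaneously in $w$. Since $\Psi_a\le\|\Pi_aJ\|_2^2/\eta$, Lemma 6 and (7) show that $\mathcal H$ is regular at scale $n^{-\alpha}$.

**Lemma 11.** *Let $t\le n^{-\alpha/2}$ and $\eta_*\ge\max(tn^{-3\delta},n^{-1})$. If $\mathcal H_s$ is regular at scale $\eta_*$ for one $s\in[0,t]$, then this holds uniformly for all $s\in[0,t]$.*

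*Proof.* We decrease $\eta$ in steps of $n^{-\delta}$. For $\eta\ge(\log n)^{-50}$, we trivially have $\operatorname{Im}m\prec1$ and $\Psi_a\prec1$. The functions $\eta\operatorname{Im}m$ and $\eta\Psi_a$ increase with $\eta$. Hence the previous step and (11) give $\bar\Gamma\prec n^\delta$ and $\Gamma\prec n^{2\alpha}$ for all $s$.

Take $F=(1+\Psi_c)^p$ with $p\ge4$. By (9), (12) and Lemma 10, the sums of the second and third derivatives in (10) are, respectively,
$$O_\prec\big(n^{-10\delta}\bar\Gamma\eta^{-1}F\big)\qquad\text{and}\qquad O_\prec\big(M^{21}\Gamma^6n^{-1/2}\eta^{-1}F\big).$$
Thus $t|\frac d{ds}\mathbb EF|\le\mathbb EF+O(n^{-D})$. Gronwall's inequality transfers the bound on $\Psi_c$ to all $s$.

Next, fix $\varepsilon>0$. Let $d$ be the distance of $\operatorname{Im}m$ from $[(\pi-\varepsilon)\varrho,(\pi+\varepsilon)\varrho]$, and take $F=d^p$. The same argument, with $\bar\Gamma^2$ in place of $\bar\Gamma$, gives
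$$t\Big|\frac d{ds}\mathbb EF\Big|\le n^{-4\delta}\sum_{k=1}^3\mathbb E(d+n^{-1/4})^{p-k}+O(n^{-D})\le C_p(\mathbb EF+n^{-\delta p}).$$
Hence $d\prec n^{-\delta}$ for all $s$, which is negligible compared to $\varrho$. ∎

**Lemma 12.** *Let $n^{-1+8\delta}\le t\le n^{-\alpha/2}$. If $\mathcal H_t$ is regular at scale $tn^{-\delta}$, then it is regular at scale $n^\delta\sqrt{t/n}$.*

*Proof.* Condition on $\sigma$ and $\tau$. Then $\mathcal H_t=V+\sqrt tX$, with $V$ fixed and $X$ a GOE matrix, where we absorb $1-\vartheta$ into $t$. Let $\eta\ge n^\delta\sqrt{t/n}$.

**Step 1: Subordination.** For $A\ge0$, the function $\log\operatorname{Tr}A\operatorname{Im}\mathcal G$ of the $g_Q$ has Lipschitz constant $C\sqrt{t/n}/\eta\le Cn^{-\delta}$. So $\operatorname{Im}m$ and $\Psi_a$ equal $1+o(1)$ times their means w.v.h.p.

Let $\bar m=\mathbb Em$, $\omega=w+t\bar m$ and $\mathcal G_V=(V-\omega)^{-1}$. Gaussian integration by parts gives
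$$\mathbb E\mathcal G-\mathcal G_V=t\,\mathcal G_V\,\mathbb E\big[(m-\bar m+\mathcal G/n)\mathcal G\big].$$
The Poincaré inequality gives $\operatorname{Var}m\le Ct\operatorname{Im}\bar m/(n^2\eta^3)$. As $\operatorname{Im}\omega=\eta+t\operatorname{Im}\bar m$, the Cauchy–Schwarz inequality yields
$$|\operatorname{Tr}A(\mathbb E\mathcal G-\mathcal G_V)|\le\frac{Ct}{n\eta^2}\big(\operatorname{Tr}A\operatorname{Im}\mathcal G_V\big)^{1/2}\big(\mathbb E\operatorname{Tr}A\operatorname{Im}\mathcal G\big)^{1/2}.\tag{13}$$
The prefactor is $O(n^{-2\delta})$.

**Step 2: Rescaling.** Fix $|x_0|\le n^{-\alpha}$. Let $m_V$ be the Stieltjes transform of $V$ and $\kappa=\operatorname{Re}\bar m(x_0+it\varrho)$. Define
$$g(\zeta)=\frac{\bar m(x_0+t\varrho\zeta)-\kappa}\varrho,\qquad f(\zeta)=\frac{m_V(x_0+t\kappa+t\varrho\zeta)-\kappa}\varrho.$$
Both functions map the upper half-plane into itself. In the admissible range of $\eta$, (13) reads
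$$g(\zeta)=f(\zeta+g(\zeta))+o(\operatorname{Im}g(\zeta)).\tag{14}$$

For $V$ in an event of very high probability, the hypothesis gives $\operatorname{Im}g\to\pi$ on the cone $|\operatorname{Re}\zeta|\le\operatorname{Im}\zeta$. Since $\operatorname{Re}g(i)=0$, Montel's theorem gives $g\to i\pi$ locally uniformly. By (14), every limit of $f$ equals $i\pi$ on an open set, and hence everywhere.

Now move $\zeta$ downwards in the cone, starting from $\operatorname{Im}\zeta=1$. As long as $|g-i\pi|\le1$, the point $\zeta+g$ stays in a fixed compact subset of the upper half-plane. Then (14) improves the bound to $g=i\pi+o(1)$. By continuity, this holds throughout the admissible range, which proves the claim for $\operatorname{Im}m$.

For these points, (13) and Harnack's inequality give $\mathbb E\Psi_a(w)\le C\,\mathbb E\Psi_a(x_0+it\varrho)\prec n^\alpha$. Finally, the cones over all $x_0$ cover the domain. ∎

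Suppose that $\mathcal H$ is regular at a scale $\eta\in[n^{-1+7\delta},n^{-\alpha}]$, and let $t=\eta n^\delta$. Applying Lemma 11, Lemma 12 and again Lemma 11 shows that $\mathcal H$ is regular at scale $\eta n^{-2\delta}$. After boundedly many steps, we reach the scale $n^{-1+29\delta}$.

From now on, let $t=n^{-1+30\delta}$. One more application of the two lemmas gives:

1. All $\mathcal H_s^0$ with $s\le t$ are regular at scale $n^{-1+29\delta}$.
2. For $\vartheta=n^{-10\delta}$, the matrix $\mathcal H_t^\vartheta$ is regular at scale $n^{-1+16\delta}$.

### 5.2 The Local Statistics

**Step 1: Comparison.** Let $\vartheta=0$, $f\in C_c^2(\mathbb R)$ and $\eta=n^{-1-30\delta}$. Set
$$\mathcal L=\frac n\pi\int f(n\varrho x)\operatorname{Im}m(x+i\eta)\,dx .$$
Convolution with a Poisson kernel of width $\varepsilon$ changes $f(y)$ by $O(\varepsilon/(1+y^2))$. By item 1,
$$\Big|\mathcal L-\sum_if(n\varrho\lambda_i(\mathcal H_s))\Big|\le Cn\eta\operatorname{Im}m\big(i/(n\varrho)\big)\prec n^{-\delta}.$$
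At height $\eta$, item 1 and (11) give $\bar\Gamma\prec n^{59\delta}$ and $\Gamma\prec n^{2\alpha}$. Let $\phi$ be bounded with three bounded derivatives. Then (10) and Lemma 10 give
$$t\Big|\frac d{ds}\mathbb E\phi(\mathcal L)\Big|\prec n^{208\delta}M^{-1}+n^{-1/4}.$$
Since $M=n^{1000\delta}$, it suffices to prove (1) for $\mathcal H_t^0$.

**Step 2: Restriction to a spectral window.** In law, $\mathcal H_t^0=V+\sqrt{t'}X$. Here $V=\mathcal H_t^\vartheta$ with $\vartheta=n^{-10\delta}$, the time is $t'=n^{-1+20\delta}$, and $X$ is an independent GOE matrix. Condition on $V$ and diagonalize it.

Let $b=n^{-\alpha}/2$ and write $V=V_1\oplus V_2$, where $V_1$ has the eigenvalues in $[-b,b]$. By item 2, every interval $I\subset[-b,b]$ of length at least $n^{-1+17\delta}$ contains $(1+o(1))n\varrho|I|$ eigenvalues. In particular, $V_1$ has dimension $n_1\sim2bn\varrho$.

W.v.h.p., $D=(V_2+\sqrt{t'}X_{22})^{-1}$ satisfies $\|D\|\le2/b$, and $\sqrt{t'}\|X_{12}\|=o(b)$. By Lemma 3, we may replace our matrix by
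$$V'+\sqrt{t'}X_{11},\qquad V'=V_1-t'X_{12}DX_{21}.$$
The matrix $V'$ is independent of $X_{11}$. Concentration of Gaussian quadratic forms gives $X_{12}DX_{21}=\gamma+\Xi$, with $\gamma=n^{-1}\operatorname{Tr}D$ and $|\Xi_{ij}|\prec n^{\alpha-1/2}$.

Let $G_1=(V_1-t'\gamma-w)^{-1}$ with $\operatorname{Im}w\ge n^{-1+18\delta}$. Then $\operatorname{Tr}|G_1|\prec n$ and
$$\big\||G_1|^{1/2}\,t'\Xi\,|G_1|^{1/2}\big\|\le t'\max_{i,j}|\Xi_{ij}|\operatorname{Tr}|G_1|\prec n^{-1/3}.$$
The resolvent expansion therefore gives $|\operatorname{Tr}(V'-w)^{-1}-\operatorname{Tr}G_1|\prec n^{2/3}$.

Set $g=n^{-1+18\delta}/b$. It follows that the Stieltjes transform $m'$ of $V'/b$ satisfies
$$c\le\operatorname{Im}m'(\zeta)\le C\qquad\text{for }|\operatorname{Re}\zeta|\le\tfrac12,\quad g\le\operatorname{Im}\zeta\le10.\tag{15}$$
Moreover, $\operatorname{Im}m'(\zeta)=\pi/2+o(1)$ in this range whenever $|\zeta|=o(1)$.

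**Step 3: Dyson Brownian motion.** We use [20, Thm. 2.2]. Let a deterministic $n_1\times n_1$ matrix have polynomially bounded norm and satisfy the bounds (15) for $|\operatorname{Re}\zeta|\le G$. Suppose that, for some $\varepsilon>0$,
$$g\ge n_1^{-1+\varepsilon},\qquad G\le n_1^{-\varepsilon},\qquad gn_1^\varepsilon\le T\le n_1^{-\varepsilon}G^2 .$$
Add $\sqrt T$ times a GOE matrix. Then the correlation functions at zero, rescaled by $n_1\rho_T(0)$, converge to those of $\mathrm{Sine}_1$. Here $\rho_T$ is the density of the free convolution of the spectral measure with the semicircle law of variance $T$.

For $(V'+\sqrt{t'}X_{11})/b$ we have $T=t'n_1/(nb^2)\sim2\varrho n^{2\delta}g$, so the hypotheses hold with $G=n^{-1/4}$. The Stieltjes transform of $\rho_T$ satisfies $m_T(\zeta)=m'(\zeta+Tm_T(\zeta))$ and $|Tm_T|\le\sqrt T$. Since $T\gg g$, continuity along the imaginary axis gives $\rho_T(0)=1/2+o(1)$.

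The resulting scaling factor is $n_1\rho_T(0)/b\sim n\varrho$. As $\mathrm{Sine}_1$ is determined by its correlation functions, this proves (1) and hence Theorem 1. ∎
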